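# A dimension count for the functional envelope in sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the theorem of Zhang, Wang and Wu that a Krylov sequence increases strictly to the functional envelope of the central subspace. As in their work, the central subspace has finite dimension $d$, the envelope has finite dimension $u$, and the coverage condition holds. The proof consists of one dimension count, used twice, and allows repeated eigenvalues. It shows that the envelope is reached within $\min(q,u-d+1)$ steps, where $q$ is the number of eigenspaces of the covariance operator that are not orthogonal to the central subspace. We also show that the finiteness of $u$ cannot be dropped.

*Keywords:* Envelope model, functional data, Krylov subspace, sufficient dimension reduction.

## 1. Introduction

Envelopes originate in the work of Cook et al. [4], who sought to reduce a predictor $X\in\mathbb R^p$ without inverting its covariance matrix $\Sigma$. Their method multiplies a seed matrix repeatedly by $\Sigma$, until the products span a subspace containing the central subspace $\mathcal S_{Y|X}$. Envelopes were then developed for multivariate linear regression [5] and linked to partial least squares [3]. Zhang et al. [13] brought them to functional data; see [11] for later work in that setting.

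The main result of [13], Theorem 1 there, concerns the subspaces $\mathcal S_k=\mathrm{span}(\Lambda,\Sigma\Lambda,\ldots,\Sigma^{k-1}\Lambda)$, where $\Lambda$ is the kernel of a dimension reduction method. It states that they increase strictly to the envelope, and it bounds the number of steps. The proof first describes the envelope through the eigenspaces of $\Sigma$, using $\Sigma^{-1}$ to pass from $\mathcal S_{Y|X}$ to $\Lambda$. It then factors the generators of $\mathcal S_k$ through a Vandermonde matrix. Finally, it refers to [4] for the fact that the sequence cannot pause and then grow again.

The goal of this paper is to replace all three steps with the identity

$$\dim(\mathcal S_{k+1})=\dim(\mathcal S_{Y|X}+\mathcal S_k).$$

It holds because $\Sigma$ maps the space on the right injectively onto the space on the left. It says that the sequence grows exactly as long as it misses part of the central subspace. Applied to $\mathcal S_{Y|X}$, the count identifies the last term with the envelope. Applied to a single index function, it gives the bound in terms of eigenspaces.

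Closely related facts are known in other fields, and we do not claim them as new. For nonsingular matrices, Gutknecht and Schmelzer [7] showed that a block Krylov sequence stops growing when it first contains the solution of the associated linear system; see also [6, Section 3.1]. This is the matrix form of the equivalence (4) below, and is the earlier result closest to our argument. For a single seed vector, the stopping index is classically described by a minimal polynomial [9] or by counting eigenvalues [8]. Our bound $\min(q,u-d+1)$ is the analogue of a standard bound on the controllability index [2]. In Hilbert space, Caruso et al. [1, Proposition 3.3] used an orthogonal decomposition to place the solution in the closure of the full Krylov space. To prove the theorem along that route, one must still add the strict growth and the bounds on the number of steps. Our contribution is to obtain the entire theorem from one count, with no inverse operator, Vandermonde matrix, minimal polynomial or passage to a closure. The proof uses none of the results just cited.

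As a motivating example, let $\mathcal S_{Y|X}$ be spanned by $\beta=\phi_1+\phi_2$, where $\phi_1,\phi_2$ are eigenfunctions of $\Sigma$ with eigenvalues $\theta_1>\theta_2>0$. The line $\mathcal S_1=\mathrm{span}(\theta_1\phi_1+\theta_2\phi_2)$ misses $\beta$, so $\mathcal S_2$ is a plane. This plane lies in $\mathrm{span}(\phi_1,\phi_2)$ and hence equals it. It therefore contains $\beta$, and the sequence stops.

## 2. Functional envelope

### 2.1. The dimension reduction setting

Let $Y$ be a real response. Let $X$ be a centered random element of a real separable Hilbert space $\mathcal H$, such as $L^2(\mathcal T)$, with $\mathrm E\|X\|^2<\infty$. Its covariance operator $\Sigma$ is compact and self-adjoint, so $\mathcal H$ is the orthogonal sum of the eigenspaces of $\Sigma$.

We call $\mathrm{span}(\eta_1,\ldots,\eta_m)$ sufficient if $Y$ and $X$ are conditionally independent given $\langle\eta_1,X\rangle,\ldots,\langle\eta_m,X\rangle$. The central subspace $\mathcal S=\mathcal S_{Y|X}$ is a sufficient subspace contained in every other one. The kernel $\Lambda$ is a bounded nonnegative self-adjoint operator, for instance $\mathrm{var}\{\mathrm E(X\mid Y)\}$, and $\mathrm{span}(\Lambda)$ denotes its range. The following conditions are all among the standing assumptions of [13].

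C1. The central subspace exists and has finite dimension $d\ge1$.

C2. The coverage condition $\mathrm{span}(\Lambda)=\Sigma\mathcal S$ holds.

C3. The operator $\Sigma$ is injective.

We do not require the eigenvalues to be simple, and Remark 1 removes C3.

### 2.2. Reducing subspaces and the envelope

**Definition 1.** *A closed subspace $\mathcal R$ reduces $\Sigma$ if $\Sigma\mathcal R\subseteq\mathcal R$ and $\Sigma\mathcal R^\perp\subseteq\mathcal R^\perp$. The envelope $\mathcal E=\mathcal E_\Sigma(\mathcal S)$ is the intersection of the reducing subspaces that contain $\mathcal S$.*

Since $\Sigma$ is self-adjoint, the first inclusion implies the second: $\langle\Sigma g,f\rangle=\langle g,\Sigma f\rangle=0$ for $f\in\mathcal R$ and $g\in\mathcal R^\perp$. Thus every finite-dimensional invariant subspace is reducing. The definition also gives $\mathcal S\subseteq\mathcal E$ and $\Sigma\mathcal E\subseteq\mathcal E$.

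Write $u=\dim(\mathcal E)$, and let $q$ be the number of eigenspaces of $\Sigma$ that are not orthogonal to $\mathcal S$.

### 2.3. Recovering the envelope

For $k\ge1$, let $\mathcal S_k=\mathrm{span}(\Lambda,\Sigma\Lambda,\ldots,\Sigma^{k-1}\Lambda)$. Under C2,

$$\mathcal S_k=\Sigma\mathcal S+\Sigma^2\mathcal S+\cdots+\Sigma^k\mathcal S. \tag{1}$$

**Theorem 1.** *Assume C1–C3, and suppose that $u$ or $q$ is finite. Then there is a smallest integer $K\ge1$ with $\mathcal S\subseteq\mathcal S_K$, and*

$$\mathcal S_1\subsetneq\cdots\subsetneq\mathcal S_K=\mathcal E=\mathcal S_{K+1}=\mathcal S_{K+2}=\cdots. \tag{2}$$

*Moreover, $K\le\min(q,u-d+1)$. In particular, $K=1$ if $d=u$.*

This contains Theorem 1 of [13], where finiteness enters just before the statement, through a basis $\gamma_1,\ldots,\gamma_u$ of the envelope. The next proposition shows that finiteness is necessary, and describes what remains true without it.

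**Proposition 1.** *Under C1–C3, we have $q\le u$, and $q$ is finite if and only if $u$ is. If they are infinite, then $\mathcal S_k\subsetneq\mathcal S_{k+1}\subsetneq\mathcal E$ for every $k$, and $\bigcup_k\mathcal S_k$ is dense in $\mathcal E$.*

**Remark 1.** (Zero eigenvalues) Our proofs need $\Sigma$ to be injective only on $\mathcal E$, and this already follows from C1. Let $P_0$ be the projection onto the reducing subspace $(\ker\Sigma)^\perp$. For every $\beta\in\mathcal H$, the centered variable $\langle\beta-P_0\beta,X\rangle$ has variance zero. Hence $P_0\mathcal S$ is sufficient, so $\mathcal S\subseteq P_0\mathcal S$ and $\mathcal E\subseteq(\ker\Sigma)^\perp$. Condition C3 can therefore be omitted.

**Remark 2.** (Finite and infinite envelopes) Let $X$ be Gaussian, with a basis of eigenfunctions $\phi_j$ and eigenvalues $\theta_1>\theta_2>\cdots>0$. Let $Y=\langle\beta,X\rangle+\epsilon$, where $\beta\ne0$ and $\epsilon$ is an independent standard normal variable. Gaussian conditional means are linear, so $\mathcal S=\mathrm{span}(\beta)$ and $\mathrm E(X\mid Y)=Y\Sigma\beta/\mathrm{var}(Y)$. Thus C1–C3 hold for $\Lambda=\mathrm{var}\{\mathrm E(X\mid Y)\}$.

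If $\beta=\phi_1+\cdots+\phi_m$, then $q=u=m$. Since $\dim(\mathcal S_k)\le k$, we get $K=m$, and both bounds are attained. If $\beta=\sum_j j^{-1}\phi_j$ with the $\phi_j$ of unit norm, then $q=\infty$ and no $K$ satisfies (2). A similar infinite-dimensional envelope appears in [11].

## 3. Estimation and consistency

We record how Theorem 1 transfers a rate for $\Sigma$ and $\Lambda$ to the estimators of [13]. Nothing in this section is needed for Theorem 1.

Let $V_d$ be an orthonormal basis of $\mathrm{span}(\Lambda)$. The operator $R_k=(V_d,\Sigma V_d,\ldots,\Sigma^{k-1}V_d)$ from $\mathbb R^{kd}$ to $\mathcal H$ has range $\mathcal S_k$, because $\Sigma^jV_d$ and $\Sigma^j\Lambda$ have the same range. This is Theorem 2 of [13].

Let $\widehat\Sigma$ and $\widehat\Lambda$ be compact self-adjoint estimators, with $\widehat\Lambda$ nonnegative. Form $\widehat R_k$ from $\widehat\Sigma$ and the $d$ leading orthonormal eigenfunctions $\widehat V_d$ of $\widehat\Lambda$. Let $\widehat P_\gamma$ project onto the $u$ leading left singular functions of $\widehat R_k$. Let $\widehat P_\beta$ project onto the $d$ leading left singular functions of

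$$\widehat B=(\widehat P_\gamma\widehat\Sigma\widehat P_\gamma)^\dagger\,\widehat P_\gamma\widehat\Lambda\widehat P_\gamma,$$

where $\dagger$ denotes the Moore–Penrose inverse. This is how we read the "eigenfunctions" of these two non-self-adjoint operators in [13]. Below, $\|\cdot\|$ and $\|\cdot\|_{\mathrm{HS}}$ are the operator and Hilbert–Schmidt norms, and $P_{\mathcal R}$ is the projection onto $\mathcal R$.

**Theorem 2.** *Assume C1–C3, let $d$ and $u<\infty$ be known, and fix $k\ge K$. If $\|\widehat\Sigma-\Sigma\|+\|\widehat\Lambda-\Lambda\|=O_p(\delta_n)$ with $\delta_n\to0$, then*

$$\|\widehat P_\gamma-P_{\mathcal E}\|_{\mathrm{HS}}=O_p(\delta_n),\qquad\|\widehat P_\beta-P_{\mathcal S}\|_{\mathrm{HS}}=O_p(\delta_n).$$

For local linear smoothers with bandwidth $h_n$, Zhang et al. [13] quote the rate $\delta_n=n^{-1/2}h_n^{-1/2}+h_n^2$ from [12]. With that input, Theorem 2 gives the conclusions of their Theorems 3 and 4. The input rate is a hypothesis here, and we do not rederive it.

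## Appendix

**Proof of Theorem 1.** By (1), the spaces $\mathcal S_k$ are finite-dimensional, nested and contained in $\mathcal E$, and $\mathcal S_{k+1}=\Sigma(\mathcal S+\mathcal S_k)$. Since $\Sigma$ is injective,

$$\dim(\mathcal S_1)=d,\qquad\dim(\mathcal S_{k+1})=\dim(\mathcal S+\mathcal S_k). \tag{3}$$

Both $\mathcal S_{k+1}$ and $\mathcal S+\mathcal S_k$ contain $\mathcal S_k$. Therefore

$$\mathcal S_{k+1}=\mathcal S_k\iff\mathcal S\subseteq\mathcal S_k. \tag{4}$$

When these conditions hold, $\Sigma\mathcal S_k\subseteq\mathcal S_{k+1}=\mathcal S_k$, so $\mathcal S_k$ is a reducing subspace containing $\mathcal S$. Hence $\mathcal E\subseteq\mathcal S_k\subseteq\mathcal S_j\subseteq\mathcal E$ for all $j\ge k$. This proves (2) whenever $K$ exists. Until the conditions hold, the dimension rises at every step, starting from $d$ and never exceeding $u$. So if $u<\infty$, then $K$ exists and $K\le u-d+1$.

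The argument so far applies to any nonzero finite-dimensional subspace in place of $\mathcal S$, with its sequence defined by (1). Now suppose that $q<\infty$. A nonzero $\beta\in\mathcal S$ is a sum of at most $q$ eigenfunctions, namely its nonzero projections onto the eigenspaces. Their span is reducing, so the envelope of the line $\mathrm{span}(\beta)$ has dimension at most $q$. Applying the argument to this line gives

$$\beta\in\mathrm{span}(\Sigma\beta,\ldots,\Sigma^q\beta)\subseteq\mathcal S_q.$$

Thus $\mathcal S\subseteq\mathcal S_q$, so $K$ exists and $K\le q$. □

**Proof of Proposition 1.** If $q<\infty$, then $\mathcal E=\mathcal S_K$ is finite-dimensional. If $u<\infty$, then the invariant subspace $\mathcal E$ has a basis of $u$ eigenfunctions. An eigenspace containing none of them is orthogonal to $\mathcal E$, so $q\le u$.

Suppose that $u=\infty$. No $\mathcal S_k$ equals $\mathcal E$, so the conditions in (4) never hold and all the inclusions are strict. For density we repeat the argument of [1, Proposition 3.3]. The closure $\mathcal M$ of $\bigcup_k\mathcal S_k$ is a reducing subspace contained in $\mathcal E$. For $\beta\in\mathcal S$, the vector $\Sigma(\beta-P_{\mathcal M}\beta)$ lies in both $\mathcal M$ and $\mathcal M^\perp$, so it is zero. Injectivity gives $\beta\in\mathcal M$, and hence $\mathcal M=\mathcal E$. □

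**Proof of Theorem 2.** We first prove a standard perturbation bound of the type in [10]. Let $A$ have finite rank $r\ge1$ and smallest positive singular value $\sigma$, and let $P=AA^\dagger$ project onto its range. Let $\widehat P$ project onto $r$ leading left singular functions of a compact operator $\widehat A$.

The norm $\|(I-\widehat P)\widehat A\|$ is the $(r+1)$th singular value of $\widehat A$. This equals the distance from $\widehat A$ to the operators of rank at most $r$, and so is at most $\|\widehat A-A\|$. Hence $\|(I-\widehat P)A\|\le2\|\widehat A-A\|$ and $\|(I-\widehat P)P\|\le2\|\widehat A-A\|/\sigma$. Both projections have rank $r$, so

$$\|\widehat P-P\|_{\mathrm{HS}}^2=2r-2\,\mathrm{tr}(\widehat PP)=2\|(I-\widehat P)P\|_{\mathrm{HS}}^2\le\frac{8r}{\sigma^2}\|\widehat A-A\|^2. \tag{5}$$

Taking $A=\Lambda$ in (5) gives $\|\widehat V_d\widehat V_d^*-V_dV_d^*\|=O_p(\delta_n)$. Consequently,

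$$\widehat R_k\widehat R_k^*=\sum_{j=0}^{k-1}\widehat\Sigma^j\widehat V_d\widehat V_d^*\widehat\Sigma^j$$

is within $O_p(\delta_n)$ of $R_kR_k^*$. By Theorem 1, the range of $R_kR_k^*$ is $\mathcal E$. Taking $A=R_kR_k^*$ in (5) proves the first assertion.

Next, put $T=P_{\mathcal E}\Sigma P_{\mathcal E}+I-P_{\mathcal E}$ and $\widehat T=\widehat P_\gamma\widehat\Sigma\widehat P_\gamma+I-\widehat P_\gamma$. The operator $T$ has a bounded inverse, because $\Sigma$ is injective on the finite-dimensional invariant subspace $\mathcal E$. Since $\|\widehat T-T\|=O_p(\delta_n)$, the operator $\widehat T$ is invertible with probability tending to one, and $\|\widehat T^{-1}-T^{-1}\|=O_p(\delta_n)$. On this event, $\widehat B=\widehat T^{-1}\widehat P_\gamma\widehat\Lambda\widehat P_\gamma$.

As $\Lambda$ is self-adjoint with range in $\mathcal E$, we have $P_{\mathcal E}\Lambda P_{\mathcal E}=\Lambda$. Hence $\|\widehat B-T^{-1}\Lambda\|=O_p(\delta_n)$. The range of $T^{-1}\Lambda$ is $T^{-1}\Sigma\mathcal S=\mathcal S$, so taking $A=T^{-1}\Lambda$ in (5) proves the second assertion. □
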